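# A Lyapunov convexity theorem for backward equations, and fully coupled stochastic control with nonconvex terminal state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a fully coupled forward–backward control system whose diffusion coefficient is a bijective function of the control. Its forward state must end, almost surely, in a closed set that need not be convex. In backward form, the coefficients are assumed deterministic, smooth and Lipschitz in the martingale integrands, and the terminal data are compact or coercive. The key hypothesis is that the diffusion matrix of the *adjoint* equation is nondegenerate.

For a compact target, with nondegeneracy in all directions, we prove that the attainable initial values of a nonlinear multidimensional backward equation form a uniformly convex set. This set is closed if the generator is affine in the integrand. For the control problem we assume in addition that the Hamiltonian is convex in the integrands and that the cost of the initial backward state is convex. Then every initial state in the relative interior of the feasible set has exactly one optimal control on the given Brownian filtration. A maximum principle, completed by a tangency condition, is necessary and sufficient. The dynamics, running cost and terminal data need no convexity in the state, and no monotonicity or short horizon is required.

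**Keywords:** Fully coupled FBSDEs; State constraints; Lyapunov's convexity theorem; Existence of optimal controls; Maximum principle

## 1. Introduction

Necessary conditions for controlled forward–backward stochastic differential equations (FBSDEs) go back to Peng [23]. For fully coupled systems with general control domains, see Yong [27] and Hu, Ji and Xue [10]. Terminal constraints that hold with probability one call for other methods. El Karoui, Peng and Quenez [9], Bielecki et al. [3] and Ji and Zhou [13] treat the terminal state itself as the control. Ji and Wei [12] carried this method over to fully coupled systems with a convex target. They obtained a necessary condition in which the cost multiplier may vanish; see also Liu et al. [17] for end-point constraints.

Such a condition does not tell us whether an optimal control exists, or whether a control that satisfies it is optimal. The usual answers require convexity in the state and the control jointly [9,11,22]. Other existence results change the probability space or admit relaxed controls [2,16]. For linear dynamics, a nonconvex target or terminal cost can be handled by Lyapunov's theorem on vector measures [19,1,21] or by concavification [25]. These arguments rest on a linear integral representation of the state.

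We consider the nonlinear system of [12],

$$
\begin{cases}
dx_t=b(t,x_t,y_t,z_t,u_t)dt+\sigma(t,x_t,y_t,z_t,u_t)dW_t, & x_0=a,\\
dy_t=-\bar g(t,x_t,y_t,z_t,u_t)dt+z_tdW_t, & y_T=h(x_T),
\end{cases}\tag{1}
$$

with $x_T\in K$ a.s. As in [12], $u\mapsto\sigma$ is a bijection, so that (1) can be rewritten as a backward equation (BSDE). The closed set $K$ may be nonconvex, or even finite.

Two obstacles arise. Minimizing sequences of terminal states are at best weakly compact, and the solution of a nonlinear BSDE is not weakly continuous in its terminal value. Moreover, without convexity a stationary control can be the worst control (Example 4.1).

We overcome both obstacles when the adjoint process is nondegenerate. This can be checked from the data, because the adjoint of a BSDE is a forward equation with an explicit diffusion matrix. Under the smoothness and growth assumptions of Section 2, we prove the following.

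1. For a compact target and nondegeneracy in all directions, the attainable initial values of the BSDE form a uniformly convex set (Theorem 3.1). The generator needs no convexity at all. If it is affine in the martingale integrand, the set is compact and each boundary point comes from exactly one terminal value (Corollary 3.1).
2. Suppose the adjoint is nondegenerate, the Hamiltonian is convex in the integrands, the terminal data are compact or coercive, and the cost of $y_0$ is convex. Then the constrained problem for (1) has exactly one optimal control for each $a$ in the relative interior of the feasible initial states. It is characterized by a terminal minimum condition and a tangency condition (Theorems 3.3 and 3.4).

For (1), nondegeneracy requires at least as many Brownian motions as there are components of $(x,y)$. With twice that number, it holds for almost every constant linear dependence on the integrands (Remark 2.1).

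The mechanism is as follows. In a time $\delta$ the controller can gamble between two attainable points at distance $\varepsilon$. Nondegeneracy makes a suitable gamble gain an amount of order $\varepsilon\sqrt\delta$, while Brownian scaling shows that the lost time costs only $O(\delta)$. Hence the attainable sets are uniformly convex. This supplies the monotonicity that the coefficients lack, and it forces minimizing sequences to converge strongly. For sufficiency, we run a competing control on a shifted Brownian motion, chosen so that the nonconvex terms cancel.

Several ingredients come from earlier work. Dynamic programming for attainable sets is due to Soner and Touzi [26]; see [14] for BSDEs. Convexity produced by unbounded martingale controls is known from stochastic target problems [4]. Our convergence estimate adapts the monotonicity method of [24]. Nondegenerate noise in the forward equation is classical both in solving FBSDEs [20,8] and in Girsanov proofs of optimality [7]. Here the controlled state may be degenerate, and the terminal map of the optimality system may be discontinuous.

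Section 2 contains the assumptions and basic estimates. Section 3 proves the main results. Section 4 treats portfolio selection and a quadratic cost, and shows that neither nondegeneracy nor convexity in the integrands can be dropped.

## 2. Preliminaries

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$. We write $E_\tau$ for conditional expectation and $\|\cdot\|_r$ for the norm of $L^r(\Omega)$. The space $\mathcal M^2$ consists of the progressively measurable processes that are square integrable on $[0,T]\times\Omega$. Constants $C,c>0$ may change from line to line.

Consider the BSDE

$$dX_t=-F(t,X_t,Z_t)dt+Z_tdW_t,\qquad (X_t,Z_t)\in\mathbb R^N\times\mathbb R^{N\times d},\tag{2}$$

with deterministic $F$. Solutions are taken in $\mathcal M^2$. Given a nonempty closed set $\Lambda\subset\mathbb R^N$, a solution is *admissible* if $X_T\in\Lambda$ a.s. Put $H(t,X,Z,p)=\langle p,F(t,X,Z)\rangle$. The *adjoint process* with initial value $p_0$ solves

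$$dp_t=H_X(t,X_t,Z_t,p_t)dt+\eta_tdW_t,\qquad \eta_t=H_Z(t,X_t,Z_t,p_t).\tag{3}$$

Superscripts $i,k$ in the assumptions below denote components of vectors and rows of matrices. Fix a possibly empty set $I\subset\{1,\dots,N\}$, and put

$$\mathcal C=\{p\ne0:\ p^i>0\text{ for all }i\in I\},\qquad \rho(p)=1+\sum_{i\in I}|p|/p^i .$$

We use the following assumptions.

**(A1)** $F$ is continuous, it is $C^2$ in $(X,Z)$, $|F|\le L(1+|X|+|Z|)$ and $|F_Z|\le L$. One of the following holds.

- (a) $\Lambda$ is compact. For $X$ in any bounded set, $F_{XZ}$ and $F_{ZZ}$ are bounded, while $|F_X|$, $|F_{XX}|$ and the Lipschitz constant of $F$ in $t$ are at most $C(1+|Z|)$.
- (b) The first and second derivatives of $F$ in $(X,Z)$ are bounded, and its Lipschitz constant in $t$ is at most $L(1+|X|+|Z|)$.

**(A2)**

- (i) Let $i\in I$ and $k\ne i$. Then $F^k$ does not depend on $Z^i$. It is nondecreasing in $X^i$ if $k\in I$, and independent of $X^i$ if $k\notin I$.
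- (ii) There are $\lambda_0\in\Lambda$ and $\kappa\ge1$ such that $|\lambda|\le\kappa\rho(p)^\kappa$ whenever $p\in\mathcal C$, $\lambda\in\Lambda$ and $\langle p,\lambda\rangle\le\langle p,\lambda_0\rangle$.

**(A3)** For each compact subset of $\mathbb R^N\times\mathcal C$ there is $c_0>0$ such that, for $(X,p)$ in that set and all $t,Z$,

$$|H_Z(t,X,Z,p)^\top e|+|\langle p,e\rangle|\ge c_0|e|,\qquad e\in\mathbb R^N.$$

**(A4)** $Z\mapsto H(t,X,Z,p)$ is convex for all $t,X$ and all $p\in\mathcal C$.

Condition (A2)(i) keeps the adjoint in $\mathcal C$. Condition (A2)(ii) is coercivity, and it is automatic for compact $\Lambda$. Condition (A3) says that the direction $p_t/|p_t|$ has a nondegenerate diffusion matrix.

**Remark 2.1.** Let $F=F_0(t,X)+\sum_jA_jZ_{\cdot j}$, where the $A_j$ are constant matrices and the $Z_{\cdot j}$ are the columns of $Z$. Then (A3) fails exactly when $\langle p,A_je\rangle=0$ for all $j$, for some unit vectors $p\in\mathcal C$ and $e\perp p$. These pairs $(p,e)$ form a manifold of dimension $2N-3$, and each imposes $d$ independent linear conditions on $(A_j)$. So if $d\ge2N-2$, (A3) holds for almost every $(A_j)$, whatever $F_0$ is. The same count applies when $I=\{N\}$ and the last columns of the $A_j$ are required to vanish, as in Section 3.2.

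We quote two facts.

**(F1)** [6, Section 3]. Let $dY=-\psi\,dt+VdW$, with $\sup|Y|\in L^r$ for some $r\ge2$. Suppose $\langle Y,\psi\rangle\le|Y|(\varphi+L|Y|+L|V|)$ with $\varphi\ge0$. Then

$$\big\|\sup|Y|\big\|_r+\Big\|\Big(\int|V|^2dt\Big)^{1/2}\Big\|_r\le C\Big\||Y_T|+\int\varphi\,dt\Big\|_r .$$

For $r=2$ the estimate also holds conditionally on any $\mathcal F_\tau$.

**(F2)** [15, Chapter 2]. Say that $V$ is BMO if $E_\tau\int_\tau^T|V|^2dt\le C$ for all stopping times $\tau$. In that case $E\exp(\frac1{2C}\int_0^T|V|^2dt)\le2$. If $V$ is a row vector, the stochastic exponential of $\int VdW$ is a uniformly integrable martingale.

**Lemma 2.1.** *Assume (A1). Let $\tau\le T$ be a stopping time and $\zeta\in L^2(\mathcal F_\tau)$, with $\zeta$ bounded in case (a). Then (2) has a unique solution on $[0,\tau]$ with $X_\tau=\zeta$. For stopping times $\tau'\le\tau$,*

$$E_{\tau'}\Big[\sup_{[\tau',\tau]}|X|^2+\int_{\tau'}^\tau|Z|^2dt\Big]\le CE_{\tau'}(1+|\zeta|^2).\tag{4}$$

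*Let $(X',Z')$ solve (2) with an extra drift $\varphi_tdt$, and let $X'$ be bounded in case (a). The differences satisfy*

$$\big\|\sup|\Delta X|\big\|_4+\Big\|\Big(\int_0^\tau|\Delta Z|^2dt\Big)^{1/2}\Big\|_4\le C\Big\||\Delta X_\tau|+\int_0^\tau|\varphi|dt\Big\|_8 .\tag{5}$$

*In case (a), $C$ depends on the bounds for $X,X'$. In case (b) it does not, and (5) also holds with all norms replaced by $\|\cdot\|_2$.*

**Proof.** Estimate (4) follows from (F1) and linear growth alone. Thus for bounded $\zeta$, $X$ is bounded and $Z$ is BMO.

Put $\alpha_t=C(1+|Z_t|)$ in case (a), and $\alpha_t=C$ in case (b). By (F2), $\int\alpha\,dt$ has all exponential moments and $\int\alpha^2dt$ has all moments. We have

$$|F(t,X,Z)-F(t,X',Z')|\le\alpha_t|\Delta X|+L|\Delta Z|.$$

Applying (F1) to $e^{\int_0^t\alpha\,ds}\Delta X_t$, and then Hölder's inequality, gives (5) and uniqueness.

Existence is classical in case (b). In case (a), use the Lipschitz generators $F(t,\pi_rX,\pi_kZ)$, where $\pi_r$ is the projection onto the ball of radius $r$. Their solutions obey (4) uniformly, so $\pi_r$ is inactive for a fixed large $r$. They solve (2) with extra drifts bounded by $L|Z|^2/k$. By (F2) and the argument for (5), they converge as $k\to\infty$ to a solution. □

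We keep the notation $\alpha_t$ below.

**Lemma 2.2.** *Assume (A1) and (A2)(i). On any stochastic basis, let*

$$dp_t=A_t^\top p_tdt+H_Z(t,X_t,Z_t,p_t)dW_t,\qquad p_0\in\mathcal C.\tag{6}$$

*Suppose that $A_t$ is an average of values of $F_X$, and that $\int_0^T|A_t|dt$ has all exponential moments. Then $p$ stays in $\mathcal C$. Every moment of $\sup_t(|p_t|+|p_t|^{-1}+\rho(p_t))$ is bounded in terms of $p_0,L,T$ and those exponential moments. If $A$ is bounded, then $E_t\rho(p_T)^r\le C_r\rho(p_t)^r$ for $r\ge1$.*

**Proof.** Before $p$ leaves $\mathcal C$, the process $\log|p|$ has a bounded diffusion coefficient and a drift bounded by $C(1+|A|)$. For $i\in I$, (A2)(i) gives

$$dp^i=(A^{ii}p^i+\text{a nonnegative term})\,dt+p^iF^i_{Z^i}dW .$$

So $\log p^i$ has a bounded diffusion coefficient and a drift at least $-C(1+|A|)$. Hence $p$ never leaves $\mathcal C$. The estimates follow because the supremum of a stochastic integral with bounded integrand has all exponential moments. □

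The lemma applies in particular to (3). Its moment bounds also hold up to a stopping time.

## 3. Stochastic optimization problem

### 3.1. Problem formulation

In (1), let $x\in\mathbb R^n$, $y\in\mathbb R^m$ and $u\in\mathbb R^{n\times d}$; the case $m=0$ is allowed. The cost is

$$J(u)=E\Big[\int_0^T\bar l(t,x_t,y_t,z_t,u_t)dt+\phi(x_T)\Big]+\gamma(y_0).$$

We assume:

**(A0)** The map $u\mapsto\sigma(t,x,y,z,u)$ is a bijection of $\mathbb R^{n\times d}$, with inverse $q\mapsto\hat\sigma(t,x,y,z,q)$. Both maps are continuous and of linear growth in all variables. The set $K$ is nonempty and closed, $h$ and $\phi$ are continuous on $K$, and $\gamma$ is convex and differentiable.

An *admissible control* is a solution $(u,x,y,z)\in\mathcal M^2$ of (1) with $x_T\in K$ a.s. and $\phi(x_T)\in L^2$. We do not need (1) to be solvable for every $u$. Let $\mathcal A$ be the set of initial states $a$ for which an admissible control exists.

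**Problem A.** Given $a$, minimize $J$ over the admissible controls.

### 3.2. Backward formulation

Following [12], take $q=\sigma$ as the new control. Let $f,g,l$ be the functions $-b,\bar g,\bar l$ evaluated at $u=\hat\sigma(t,x,y,z,q)$. Adjoin the remaining cost $v_t=E_t[\phi(x_T)+\int_t^Tl\,ds]$, with martingale integrand $\bar z$. Set $N=n+m+1$, $I=\{N\}$ and

$$X=(x,y,v),\quad Z=(q,z,\bar z),\quad F=(f,g,l),\quad \Lambda=\{(\xi,h(\xi),\phi(\xi)):\xi\in K\}.$$

Under (A0) and (A1), admissible controls correspond bijectively to admissible solutions of (2) with $x_0=a$. The cost is $J=v_0+\gamma(y_0)$.

For these data (A2)(i) is automatic. Condition (A2)(ii) holds if $K$ is compact, or if $\phi(\xi)\ge\varepsilon(|\xi|+|h(\xi)|)^{1+\varepsilon}-C$ on $K$ for some $\varepsilon>0$. Condition (A3) says that $\binom{H_q}{H_z}$ has rank $n+m$, uniformly in $(t,q,z)$ and locally uniformly in the other variables.

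We first solve the following problem for general $F$, $\Lambda$ and $I$.

**Problem B.** Given $p_0\in\mathcal C$, minimize $\langle p_0,X_0\rangle$ over the admissible solutions of (2).

An admissible solution is an *extremal* for $p_0$ if its adjoint process satisfies

$$\langle p_T,X_T\rangle\le\langle p_T,\lambda\rangle\quad\text{for all }\lambda\in\Lambda,\ \text{a.s.},\tag{7}$$

$$Z_t^\top p_t=0,\qquad dt\otimes dP\text{-a.e.}\tag{8}$$

We call (8) the tangency condition. Under (A1) and (A2), every extremal satisfies

$$|X_t|\le C\rho(p_t)^\kappa,\qquad \|X_T\|_2\le C\rho(p_0)^\kappa .\tag{9}$$

This is trivial in case (a). In case (b), (7) gives $|X_T|\le\kappa\rho(p_T)^\kappa$, and we apply (4) and Lemma 2.2. In that case $C$ depends on $\Lambda$ only through $\kappa$.

### 3.3. Attainable sets

Put $F(t,\cdot)=F(0,\cdot)$ for $t<0$. For $t<T$, let $R(t)$ be the set of values $X_t$ of admissible solutions on $[t,T]$ that are adapted to a Brownian motion started at time $t$. These values are deterministic, and $R(t)$ does not depend on the choice of Brownian motion. Write $\bar R(t)$ for its closure, and put

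$$U(t,p)=\inf_{x\in R(t)}\langle p,x\rangle .$$

Everything proved for initial time $0$ holds for any initial time below $T$.

**Lemma 3.1.** *Assume (A1).*

*(i) Every admissible solution satisfies $X_s\in\bar R(s)$ a.s., for each $s<T$.*

*(ii) Let $\tau<T$ be a stopping time with finitely many values. If a solution on $[0,\tau]$ has $X_\tau\in\bar R(\tau)$ a.s., then $X_0\in\bar R(0)$.*

*(iii) Let $X_t\in R(t)$ come from the terminal value $X_T$. If $|t-s|\le(T-s)/2$, then*

$$\operatorname{dist}(X_t,R(s))\le C(1+\|X_T\|_2)\frac{|t-s|}{T-s}.\tag{10}$$

*Here $C$ is uniform on bounded time intervals, and in case (b) it does not depend on $\Lambda$.*

*(iv) $\bar R(t)$ is convex.*

**Proof.** The approximations below are in $L^8$ in case (a) and in $L^2$ in case (b). We pass to the limit by (5).

(i) Approximate $X_T$ by $\sum_i1_{B_i}\xi_i$. Here $(B_i)$ is a finite $\mathcal F_s$-partition, and the $\xi_i$ are simple $\Lambda$-valued functions of the increments of $W$ after $s$. By uniqueness, the corresponding solution at time $s$ equals a point of $R(s)$ on each $B_i$.

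(ii) Approximate $X_\tau$ by $\sum_i1_{B_i}x_i$, where $(B_i)$ is a finite partition with $B_i\in\mathcal F_{t_i}$, $\tau=t_i$ on $B_i$, and $x_i\in R(t_i)$. Let $\xi_i$ be a terminal value that produces $x_i$. The admissible solution ending at $\sum_i1_{B_i}\xi_i$ equals $\sum_i1_{B_i}x_i$ at time $\tau$.

(iii) Put $\ell=(T-t)/(T-s)$ and $\vartheta(r)=T-\ell(T-r)$ for $r\in[s,T]$. The pair $(X'_r,Z'_r)=(X_{\vartheta(r)},\sqrt\ell Z_{\vartheta(r)})$ is driven by the Brownian motion $\ell^{-1/2}(W_{\vartheta(r)}-W_t)$. Its generator is $\ell F(\vartheta(r),X',Z'/\sqrt\ell)$, which differs from $F(r,X',Z')$ by at most $C|\ell-1|(1+|X'|+|Z'|)$. Compare this pair with the solution of (2) that has the same terminal value, using (4), (5) and, in case (a), (F2).

(iv) Let $x,x'\in R(t)$ and $\theta\in[0,1]$. By (iii), choose $x_\delta,x'_\delta\in R(t+\delta)$ that tend to $x,x'$ as $\delta\to0$. Let $B$ be an event of probability $\theta$ determined by $W_{t+\delta}-W_t$, and put $\zeta=x_\delta1_B+x'_\delta1_{B^c}$. The solution with $X_{t+\delta}=\zeta$ has $X_t\in\bar R(t)$ by (ii). By (4), $|X_t-E\zeta|\le C\sqrt\delta$. Let $\delta\to0$. □

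We shall use the following property.

**(L)** $U$ is finite and locally Lipschitz on $(-\infty,T)\times\mathcal C$.

In case (a), (L) follows from (4) and (10). In case (b) it will be derived from the compact case, in the proof of Theorem 3.3.

**Lemma 3.2.** *Assume (A1), (A3) and (L). Let $T'<T$, $r\ge1$, and let $\mathcal P\subset\mathcal C$ be compact. There is $c>0$ such that*

$$\tfrac12\langle p,x+x'\rangle-U(t,p)\ge c|x-x'|^2\tag{11}$$

*for all $t\in[0,T']$, $p\in\mathcal P$ and $x,x'\in\bar R(t)$ with $|x|,|x'|\le r$.*

**Proof.** Let $G$ be the left side of (11). Put $\bar x=(x+x')/2$ and $e=\varepsilon_0(x-x')/(2r)$, where $\varepsilon_0\le1$ will be fixed below. Then $|e|\le\varepsilon_0$, and $\bar x+se\in\bar R(t)$ for $|s|\le1$. In particular $G\ge|\langle p,e\rangle|$. It suffices to prove $G\ge c|e|^2$, so we may assume $|\langle p,e\rangle|<c_0|e|/2$.

By (A3), the function $\psi(\beta)=H(t,\bar x,e\beta^\top,p)$ on $\mathbb R^d$ satisfies $|\nabla\psi|\ge c_0|e|/2$. Let $0<\delta\le1$. Following the gradient descent of $\psi$ from $0$ at unit speed, we find $\beta$ with

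$$|\beta|\le\frac1{2\sqrt\delta},\qquad\psi(\beta)\le\psi(0)-\frac{c_0|e|}{4\sqrt\delta}.$$

On $[t-\delta,t]$, let $M_s=\langle\beta,W_{s\wedge\tau}-W_{t-\delta}\rangle$, where $\tau$ is the first time at which $|M|=1$. Then $P(\tau\le t)\le|\beta|^2\delta\le1/4$. The process $Z^0_s=e\beta^\top1_{\{s\le\tau\}}$ therefore satisfies

$$\int_{t-\delta}^t|Z^0_s|ds\le|e|\sqrt\delta,\qquad E\int_{t-\delta}^tH(t,\bar x,Z^0_s,p)ds\le C\delta-\tfrac3{16}c_0|e|\sqrt\delta .$$

Let $(X,Z)$ solve (2) on $[t-\delta,t]$ with $X_t=\bar x+eM_t$. By Lemma 3.1(ii), $X_{t-\delta}\in\bar R(t-\delta)$. We have

$$X_s=\bar x+eM_s+E_s\int_s^tF,\qquad\int_{t-\delta}^t(Z-Z^0)dW=\int_{t-\delta}^tF-E\int_{t-\delta}^tF .$$

So (4) gives $|X_s-\bar x|\le|e|+C\sqrt\delta$ and $E\int|Z-Z^0|^2ds\le C\delta$. In particular $E\int|Z-Z^0|ds\le C\delta$. By (A1),

$$|H(s,X_s,Z_s,p)-H(t,\bar x,Z_s^0,p)|\le C|Z_s-Z^0_s|+C(1+|Z^0_s|)(|e|+\sqrt\delta).$$

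Since $\langle p,X_{t-\delta}\rangle=\langle p,\bar x\rangle+E\int H(s,X_s,Z_s,p)ds$, we obtain

$$U(t-\delta,p)\le\langle p,\bar x\rangle-\big(\tfrac3{16}c_0-C\varepsilon_0\big)|e|\sqrt\delta+C\delta .$$

Fix $\varepsilon_0$ with $C\varepsilon_0\le c_0/16$. By (L), $G\ge\frac18c_0|e|\sqrt\delta-C_1\delta$ for some constant $C_1\ge c_0$. Taking $\sqrt\delta=c_0|e|/(16C_1)$ finishes the proof. □

**Theorem 3.1.** *Assume (A1)(a).*

*(i) The set $\bar R(0)$ is compact and convex, and its interior is contained in $R(0)$. It does not change when $\Lambda$ is replaced by its convex hull.*

*(ii) If (A3) holds with $I=\emptyset$, then $R(0)$ is convex. Moreover, there is $c>0$ such that, for all $x,x'\in\bar R(0)$, the open ball with centre $(x+x')/2$ and radius $c|x-x'|^2$ lies in $R(0)$.*

**Proof.** (i) Compactness and convexity follow from (4) and Lemma 3.1.

An interior point $x$ of $\bar R(0)$ is interior to a simplex with vertices $x_0,\dots,x_N\in R(0)$. By (10), choose $x_i^\delta\in R(\delta)$ within $C\delta$ of $x_i$, produced by terminal values $\xi_i$. Fix an $\mathcal F_\delta$-measurable variable that is uniform on $[0,1]$. For a probability vector $\theta$, divide $[0,1]$ into consecutive intervals of lengths $\theta_i$, and let $B_i$ be the event that the variable falls in the $i$th interval.

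The admissible solution ending at $\sum_i1_{B_i}\xi_i$ has an initial value that is continuous in $\theta$, by (5). This value is within $C\sqrt\delta$ of $\sum_i\theta_ix_i$. For small $\delta$, Brouwer's theorem gives a $\theta$ for which it equals $x$.

For either target, $\Lambda$ or $\operatorname{co}\Lambda$, the solutions defining $R(t)$ satisfy $|X_t-EX_T|\le C\sqrt{T-t}$, and $EX_T$ ranges over $\operatorname{co}\Lambda$. So the two sets $\bar R(t)$ are at Hausdorff distance at most $C\sqrt{T-t}$. Lemma 3.1(i), (ii) and (5) carry this bound to time $0$. Let $t\to T$.

(ii) By (11) with $\mathcal P$ the unit sphere, the stated ball lies in every supporting half-space of $\bar R(0)$. By (i), it lies in $R(0)$. For $x\ne x'$, the open segment between them then lies in the interior of $\bar R(0)$, and hence in $R(0)$. □

### 3.4. Variational inequality

For a solution with adjoint process $p$, define the *gap*

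$$D_t=\langle p_t,X_t\rangle-U(t,p_t),\qquad t<T.$$

For admissible solutions $D_t\ge0$ a.s. Under (L), $D$ has continuous paths.

**Lemma 3.3.** *Assume (A1), (A2) and (L). Every minimizer of Problem B has $D\equiv0$. In case (a), every admissible solution with $D_0\le\varepsilon^2$, $0<\varepsilon\le1$, satisfies*

$$P\Big(\sup_{t<T}D_t>\delta\Big)\le C\varepsilon/\delta,\qquad\delta>0.\tag{12}$$

**Proof.** Suppose $D_0\le\varepsilon^2$. Let $\tau<T$ be a stopping time with finitely many values. Let $\zeta\in\bar R(\tau)$ be $\mathcal F_\tau$-measurable, with $|\zeta-X_\tau|\le r$. Solve (2) on $[0,\tau]$ with $X'_\tau=X_\tau+\varepsilon(\zeta-X_\tau)$. By Lemma 3.1, $X'_0\in\bar R(0)$.

Put $\Delta X=X'-X$ and $\Delta Z=Z'-Z$. Itô's formula for $\langle p,\Delta X\rangle$ and Taylor's formula give

$$-\varepsilon^2\le\langle p_0,\Delta X_0\rangle\le\varepsilon E\langle p_\tau,\zeta-X_\tau\rangle+CE\int_0^\tau|p|\big(\alpha|\Delta X|^2+|\Delta Z|^2\big)dt .$$

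The last term is at most $C_r\varepsilon^2$, by (5), Lemma 2.2 and Hölder's inequality. Hence

$$E\langle p_\tau,X_\tau-\zeta\rangle\le C_r\varepsilon .\tag{13}$$

For a minimizer, let $\varepsilon\to0$. Take $\tau=s$ and $\zeta=x1_B+X_s1_{B^c}$, where $X_s$ is bounded on $B\in\mathcal F_s$ and $x$ runs through a countable dense subset of $\bar R(s)$. This gives $D_s=0$ a.s.

In case (a), let $\zeta$ be a measurable minimizer of $\langle p_\tau,\cdot\rangle$ on $\bar R(\tau)$. Then (13) reads $ED_\tau\le C\varepsilon$. Take for $\tau$ the first point of a finite grid at which $D>\delta$, or the last point if there is none. Refining the grid gives (12). □

**Lemma 3.4.** *Assume (A1), (A2) and (L). Let $(X,Z)$ solve (2), with $X_t\in\bar R(t)$ and $D_t=0$ a.s. for each $t<T$. Then (7) and (8) hold.*

**Proof.** For $\lambda\in\Lambda$, let $X^\lambda$ be the deterministic solution that ends at $\lambda$. Then $\langle p_t,X_t\rangle=U(t,p_t)\le\langle p_t,X^\lambda_t\rangle$. Letting $t\to T$ gives (7).

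Fix $T'<T$. By (L), there is an a.s. finite random variable $\ell$ such that, for rational $t<s\le T'$,

$$\langle p_t,X_s-X_t\rangle\ge U(s,p_t)-U(t,p_t)\ge-\ell(s-t).$$

Passing to the limit in Riemann sums, we see that $\int_0^t\langle p,dX\rangle+\ell t$ is nondecreasing on $[0,T']$. So the continuous semimartingale $\int\langle p,dX\rangle$ has paths of finite variation. Its quadratic variation $\int|Z^\top p|^2dt$ therefore vanishes. □

### 3.5. Convergence of minimizing sequences

**Lemma 3.5.** *Assume (A1)–(A4) and (L). Let $(X^k,Z^k)$, $k\ge1$, be admissible solutions with $\sup_k\|X^k_T\|_2<\infty$. Let their adjoint processes $p^k$ start from the same $p_0\in\mathcal C$. Suppose that $\sup_{t\le T'}D^k_t\to0$ in probability for every $T'<T$. Then there is an admissible solution $(X,Z)$ with $D\equiv0$ such that $X^k\to X$ in probability, uniformly on each $[0,T']$.*

**Proof.** *Step 1: the Cauchy property.* By (4) and Lemma 2.2, we can choose a compact set $\mathcal K=\{|X|\le r\}\times\mathcal P\subset\mathbb R^N\times\mathcal C$ that contains the path of $(X^k,p^k)$ with probability as close to one as we wish, uniformly in $k$.

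Take two members $(X,Z,p)$ and $(X',Z',p')$ of the sequence. Denote their differences by $\Delta$, and put $S^2=|\Delta X|^2+|\Delta p|^2$. Let $\tau$ be the first time at which one of them leaves $\mathcal K$, capped at $T'$.

Adding (11) for $p_t$ and for $p'_t$ gives

$$-\langle\Delta p_t,\Delta X_t\rangle\ge4c|\Delta X_t|^2-2(D_t+D'_t).\tag{14}$$

This holds at rational $t\le\tau$, and by continuity on all of $[0,\tau]$. For a constant $\beta\ge1/(2c)$, define

$$\Phi=|\Delta p|^2-\beta\langle\Delta p,\Delta X\rangle-|\Delta X|^2 .$$

Then $\Phi_0\le0$, and (14) gives $S^2\le\Phi+2\beta(D+D')$. The drift of $\Phi$ is

$$\langle2\Delta p-\beta\Delta X,\Delta H_X\rangle+\langle\beta\Delta p+2\Delta X,\Delta F\rangle+|\Delta\eta|^2-\beta\langle\Delta\eta,\Delta Z\rangle-|\Delta Z|^2 .$$

Write $\Delta\eta=\eta_1+\eta_2$, with $\eta_1=H_Z(t,X,Z,p)-H_Z(t,X,Z',p)$. On $[0,\tau]$, (A1) gives

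$$|\eta_2|\le CS,\qquad|\Delta F|+|\Delta H_X|\le C(1+|Z|)S+C|\Delta Z|.$$

The function $H(t,X,\cdot,p)$ is convex, with Hessian bounded by some $C_1$. Hence $|\eta_1|^2\le C_1\langle\eta_1,\Delta Z\rangle$. If also $\beta\ge2C_1$, Young's inequality bounds the drift of $\Phi$ by

$$C_2(1+|Z|)S^2-\tfrac12|\Delta Z|^2 .$$

Put $w_t=\exp(-C_2\int_0^t(1+|Z|)ds)$, so that $\int C_2(1+|Z|)w\,dt\le1$. Itô's formula for $w\Phi$ gives, for every stopping time $\tau'\le\tau$,

$$E\Big[w_{\tau'}S_{\tau'}^2+\frac12\int_0^{\tau'}w|\Delta Z|^2dt\Big]\le4\beta E\sup_{t\le\tau}(D_t+D'_t).\tag{15}$$

The gaps are bounded on $[0,\tau]$, so the right side tends to zero as both indices grow. The variables $1/w_T$ are bounded in probability, by (4). Take $\tau'=\tau$, and then the first time at which $wS^2$ reaches a given level, capped at $\tau$. We conclude that $(X^k,p^k)$ is Cauchy in probability in the uniform norm on $[0,T']$, and that $Z^k$ is Cauchy in probability in $L^2(0,T')$.

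*Step 2: the limit.* The limit $(X,Z,p)$ solves (2) and (3) on $[0,T)$. By Fatou's lemma, $(X,Z)\in\mathcal M^2$. So it extends to a solution on $[0,T]$, bounded in case (a), whose adjoint process is $p$.

It satisfies $X_t\in\bar R(t)$ and $D\equiv0$, so Lemma 3.4 gives (7). Since $E|X^k_t-E_tX^k_T|\le C\sqrt{T-t}$, Fatou's lemma also gives $X_T\in\overline{\operatorname{co}}\,\Lambda$.

*Step 3: $X_T\in\Lambda$.* By (A2)(ii), $\langle p_T,\cdot\rangle$ has a measurable minimizer $\xi$ on $\Lambda$. Lemma 2.2 gives $\xi\in L^2$. Both $\xi$ and $X_T$ minimize $\langle p_T,\cdot\rangle$ on $\overline{\operatorname{co}}\,\Lambda$. Put

$$\zeta=\tfrac12(X_T+\xi),\quad e=\tfrac12(X_T-\xi),\quad\zeta_t=E_t\zeta,\quad e_t=E_te,\quad\delta=T-t .$$

Then $\langle p_T,e\rangle=0$. Since $\zeta_t\pm e_t\in\overline{\operatorname{co}}\,\Lambda$, we also have $|\langle p_T,e_t\rangle|\le\langle p_T,\zeta_t-\zeta\rangle$.

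Now $|H_X|\le\alpha|p|$ and $|\eta|\le L|p|$. Hence $\|\int_t^TH_Xds\|_2=o(\sqrt\delta)$ and $\|p_T-p_t\|_2\le C\sqrt\delta$. It follows that

$$E|\langle p_T,e_t\rangle|\le E\langle p_T-p_t,\zeta_t-\zeta\rangle=o(\sqrt\delta).$$

Remove the drift from $p_T$ and subtract the conditional expectation given $\mathcal F_t$. This gives $E|\int_t^Te_t^\top\eta_sdW_s|=o(\sqrt\delta)$. By Doob's inequality, the supremum of this continuous martingale is $o(\sqrt\delta)$ in probability. Its quadratic variation therefore satisfies

$$\frac1\delta\int_t^T|\eta_s^\top e_t|^2ds\to0\quad\text{in probability.}$$

On the other hand, each path of $(X,p)$ lies in a compact subset of $\mathbb R^N\times\mathcal C$. Also $e_t\to e$ and $\sup_{s\in[t,T]}|\langle p_s,e_t\rangle|\to0$ a.s. By (A3), the lower limit of the last display is at least $c_0(\omega)^2|e|^2$. Hence $e=0$, and $X_T=\xi\in\Lambda$. □

### 3.6. Maximum principle

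**Theorem 3.2.** *Assume (A1)–(A4). Every extremal for $p_0\in\mathcal C$ solves Problem B.*

**Proof.** Let $(X,Z)$ be the extremal and $(Y,V)$ another admissible solution. We may assume that $Y_T$ is bounded, by replacing it with $\lambda_0$ where it is large and using (5). Then $Y$ is bounded and $V$ is BMO.

*Step 1: a delayed copy of the competitor.* Fix $j$, and let $t_i=iT/j$. On $[t_i,t_{i+1})$ put $\hat Y=Y_{t_i}$. On the same interval, let $\hat V$ be the mean of $V$ over $[t_{i-1},t_i]$, projected onto the ball of radius $j$, with $\hat V=0$ for $i=0$. These values are bounded Borel functions of $W|_{[0,t_i]}$. We have $\int|\hat V|dt\le\int|V|dt$. Moreover, the error

$$\Xi_t=(1+|\hat V_t|)|Y_t-\hat Y_t|+|V_t-\hat V_t|$$

satisfies $\varepsilon_j:=\|\int_0^T\Xi_tdt\|_2\to0$ as $j\to\infty$.

*Step 2: a shift of the noise.* Fix $k>\rho(p_0)$, and let $\tau$ be the first time at which $\rho(p_t)=k$, capped at $T$. We construct $\tilde W=W+\int\theta\,dt$ successively on the intervals $[t_i,t_{i+1})$. From now on, $Y,V,\hat Y,\hat V,\Xi$ denote the above functionals of the path *evaluated at $\tilde W$*, while $X,Z,p$ are unchanged.

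Once $\tilde W$ is known on $[0,t_i]$, the processes $\hat Y,\hat V$ are known on $[t_i,t_{i+1})$. On that interval set

$$A_t=\int_0^1F_X\big(t,X_t+s(\hat Y_t-X_t),\hat V_t\big)ds .$$

For $t\le\tau$, let $(\theta_t,\vartheta_t)\in\mathbb R^d\times\mathbb R$ be the solution of least norm of

$$\eta_t\theta_t+\vartheta_tp_t=H_X(t,X_t,Z_t,p_t)-A_t^\top p_t .\tag{16}$$

A solution exists because the matrix $(\eta_t,p_t)$ has rank $N$, by (A3). After $\tau$, put $\theta=0$ and $\vartheta=0$.

On $[0,\tau]$, the direction $p/|p|$ stays in a compact subset of $\mathcal C$, and $X$ is bounded by (9). Equation (16) is homogeneous in $p$, so $|\theta|+|\vartheta|\le C_{j,k}(1+|Z|)$. By (4), $\theta$ is BMO. By (F2) and Girsanov's theorem, $\tilde W$ is a Brownian motion under an equivalent probability $Q$.

Thus $(Y,V)$ solves (2) driven by $\tilde W$, and under $Q$ it has its original law. In particular, $Y_0$ is unchanged and $Y_T\in\Lambda$.

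Put $\tilde p_t=p_t\exp(-\int_0^t\vartheta\,ds)$. By (16), $\tilde p$ solves (6) on $[0,\tau]$, driven by $\tilde W$. Since $|A|\le C(1+|\hat V|)$, the exponential $Q$-moments of $\int|A|dt$ are bounded uniformly in $j,k$. Lemma 2.2 therefore bounds all $Q$-moments of $\sup_{t\le\tau}(|\tilde p_t|+\rho(\tilde p_t))$, uniformly in $j,k$. As $\rho(\tilde p)=\rho(p)$, we get $Q(\tau<T)\le C/k$.

*Step 3: comparison.* Omitting $t$, we have $H(\hat Y,\hat V,\tilde p)-H(X,\hat V,\tilde p)=\langle A^\top\tilde p,\hat Y-X\rangle$. Replacing $(\hat Y,\hat V)$ by $(Y,V)$ in this identity, with $A$ fixed, produces an error of at most $C|\tilde p|\Xi$. Together with (A4), this gives

$$H(Y,V,\tilde p)-H(X,Z,\tilde p)\ge\langle A^\top\tilde p,Y-X\rangle+\langle H_Z(X,Z,\tilde p),V-Z\rangle-C|\tilde p|\Xi .\tag{17}$$

On $[0,\tau]$, the $Q$-drift of $M=\langle\tilde p,Y-X\rangle$ is

$$\langle A^\top\tilde p,Y-X\rangle+\langle H_Z(X,Z,\tilde p),V-Z\rangle-H(Y,V,\tilde p)+H(X,Z,\tilde p)+\langle\tilde p,Z\theta\rangle .$$

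The last term vanishes by (8). So by (17) the drift is at most $C|\tilde p|\Xi$. By (9), $\sup_{t\le\tau}|M_t|$ is bounded in $L^2(Q)$, uniformly in $j,k$. Localization therefore gives $E^QM_\tau\le M_0+C\varepsilon_j$.

On $\{\tau=T\}$ we have $M_\tau\ge0$, by (7). Hence

$$\langle p_0,Y_0-X_0\rangle=M_0\ge-Ck^{-1/2}-C\varepsilon_j .$$

Let $j,k\to\infty$. □

**Theorem 3.3.** *Assume (A1)–(A4), and let $p_0\in\mathcal C$. Problem B has exactly one solution, and it is the only extremal for $p_0$. Its initial value is the only minimizer of $\langle p_0,\cdot\rangle$ on $\bar R(0)$.*

**Proof.** In case (a), (L) holds. By (12), any minimizing sequence satisfies the hypotheses of Lemma 3.5. Its limit is a minimizer, and it is an extremal by Lemma 3.4.

In case (b), apply this to the compact targets $\Lambda_k=\Lambda\cap\{|\lambda|\le k\}$, for $k\ge|\lambda_0|$. Denote their value functions by $U_k$. For each initial pair $(t,p)$ with $p\in\mathcal C$, we obtain a minimizer $X^k$ that is an extremal. By (9),

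$$|X_t^k|+\|X_T^k\|_2\le C\rho(p)^\kappa,$$

with $C$ independent of $k$. This bound and (10) show that the $U_k$ are locally bounded and locally Lipschitz on $(-\infty,T)\times\mathcal C$, uniformly in $k$.

By (5), $U_k$ decreases to $U$. Hence the convergence is locally uniform, and (L) holds. Now start the minimizers from $(0,p_0)$. By Lemma 3.3, their gaps for the target $\Lambda$ are $D_t^k=(U_k-U)(t,p_t^k)$. By Lemma 2.2 these tend to zero in probability, uniformly on each $[0,T']$. Lemma 3.5 gives a minimizer.

In both cases, every minimizer has zero gap and is an extremal, by Lemmas 3.3 and 3.4. The converse is Theorem 3.2. Two minimizers coincide, by Lemma 3.5 applied to the sequence that alternates between them. The last assertion follows from (11). □

**Corollary 3.1.** *Assume (A1)(a), and (A3) with $I=\emptyset$. Let $F$ be affine in $Z$, with coefficients that may depend on $(t,X)$. Then $R(0)$ is compact and convex, and it is the same for $\Lambda$ and for $\operatorname{co}\Lambda$. Each of its boundary points comes from exactly one terminal value in $\operatorname{co}\Lambda$, and this terminal value lies in $\Lambda$ a.s.*

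**Proof.** Conditions (A2) and (A4) hold. By Theorem 3.1, the two targets give the same $\bar R(0)$, and its interior is attained. A boundary point minimizes some $\langle p_0,\cdot\rangle$ with $p_0\ne0$. Apply Theorem 3.3 to both targets. □

We return to Problem A. With $p=(\mu,\nu,1)$ and $H=\langle\mu,f\rangle+\langle\nu,g\rangle+l$, equation (3) becomes

$$
\begin{cases}
d\mu_t=H_x\,dt+H_q\,dW_t, & \mu_0=h_1,\\
d\nu_t=H_y\,dt+H_z\,dW_t, & \nu_0=\gamma_y(y_0).
\end{cases}\tag{18}
$$

This is the adjoint equation of [12], with cost multiplier one.

**Theorem 3.4.** *Assume (A0), and let the data of Section 3.2 satisfy (A1)–(A4). Then the closure $\bar{\mathcal A}$ is convex. For every $a$ in its relative interior, Problem A has exactly one optimal control. For such $a$, an admissible control is optimal if and only if there is $h_1\in\mathbb R^n$ for which the solution of (18) satisfies*

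$$x_T\in\operatorname*{arg\,min}_{\xi\in K}\big\{\langle\mu_T,\xi\rangle+\langle\nu_T,h(\xi)\rangle+\phi(\xi)\big\}\quad\text{a.s.},\tag{19}$$

$$\phi(x_T)+\int_0^Tl\,dt+\int_0^T(\mu_t^\top q_t+\nu_t^\top z_t)dW_t\quad\text{is a.s. constant.}\tag{20}$$

**Proof.** Condition (19) is (7). The variable in (20) equals $v_0+\int_0^Tp^\top Z\,dW$, and this integral is a martingale. So (20) is (8).

Suppose a control satisfies both conditions, and put $p_0=(h_1,\gamma_y(y_0),1)$. For any different admissible control with the same $a$, the convexity of $\gamma$ and Theorem 3.3 give

$$J(u')-J(u)\ge\langle p_0,X_0'-X_0\rangle>0 .$$

It remains to find one control that satisfies (19) and (20).

We have $U(0,(p',1))>-\infty$ for all $p'\in\mathbb R^{n+m}$. So for each $r>0$ there is $C_r$ with $v\ge r(|x|+|y|)-C_r$ on $\bar R(0)$. Since $\gamma$ has an affine minorant, $v+\gamma(y)$ has compact sublevel sets on $\bar R(0)$. Therefore

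$$\mathcal V(a)=\min\{v+\gamma(y):(a,y,v)\in\bar R(0)\}$$

is a proper convex function. Its domain is the projection of $\bar R(0)$, which is convex and has closure $\bar{\mathcal A}$.

At a point $a$ of the relative interior, $\mathcal V$ has a subgradient $-h_1$. A point $X^\circ=(a,y^\circ,v^\circ)$ attaining $\mathcal V(a)$ then minimizes $\langle h_1,x\rangle+\gamma(y)+v$ on $\bar R(0)$. As this set is convex, $X^\circ$ also minimizes $\langle p_0,\cdot\rangle$ there, for $p_0=(h_1,\gamma_y(y^\circ),1)$. By Theorem 3.3, $X^\circ$ is the initial value of the extremal for $p_0$. This extremal is the required control. □

**Remark 3.1.** For convex $K$ and differentiable $h,\phi$, condition (19) implies the variational inequality of [12, Theorem 3.3]. Condition (20) has no counterpart there. We do not know whether it follows from (19) under our assumptions. Theorem 3.4 makes no existence claim on the relative boundary of $\bar{\mathcal A}$.

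## 4. Applications

### 4.1. Portfolio selection without concavity in wealth or utility

Let the wealth $x$ and the recursive utility $y$ be scalar, with

$$dx_t=b(t,x_t,y_t,q_t)dt+q_tdW_t,\qquad dy_t=-g(t,y_t,z_t)dt+z_tdW_t,\qquad y_T=h(x_T).$$

The investor chooses the exposure $q$ to maximize $y_0$, subject to $x_0=a$ and $x_T\in K$. Here $K\subset[0,\infty)$ is any unbounded closed set. Assume:

- $b$ and $g$ satisfy the conditions on $F$ in (A1)(b), and $b_y\ge0$;
- $b$ is concave in $q$, and $g$ is concave in $z$;
- $|b_q+g_z|\ge c>0$ everywhere;
- $h$ is continuous, $h(\xi)\to\infty$ as $\xi\to\infty$, and $|h(\xi)|\le C(1+\xi^\beta)$ for some $\beta\in(0,1)$.

An example is the model of [12, Section 4.1], with $b=r(t)x+q\theta(t)-c(x,y)$ and deterministic Lipschitz $r,\theta$. The sign and nondegeneracy conditions hold there if $c_y\le0$ and $\sup|g_z|<\inf|\theta|$. We do not require $h$ to be concave, or $b$ and $g$ to be concave in $(x,y)$.

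**Proposition 4.1.** *Under these assumptions, every $a$ above the infimum of the feasible initial wealths has exactly one optimal portfolio. For such $a$, an admissible portfolio is optimal if and only if, for some $\mu_0>0$, the solution of*

$$d\mu=-\mu b_x\,dt-\mu b_q\,dW,\qquad d\nu=(\mu b_y+\nu g_y)dt+\nu g_z\,dW,\qquad\nu_0=1,$$

*satisfies $\mu q=\nu z$ a.e., and $x_T$ maximizes $\nu_Th(\xi)-\mu_T\xi$ over $\xi\in K$ a.s.*

**Proof.** Take $X=(x,-y)$, $Z=(q,-z)$, $F=(-b,-g)$, $I=\{1,2\}$ and $\Lambda=\{(\xi,-h(\xi)):\xi\in K\}$. Conditions (A1), (A2)(i) and (A4) are immediate. Condition (A2)(ii) follows from the growth of $h$. For $p=(\mu,\nu)$,

$$H_Z^\top e=-\mu e^1(b_q+g_z)^\top+\langle p,e\rangle g_z^\top,$$

which gives (A3).

The function $\mathcal V(a)=\max\{y:(a,-y)\in\bar R(0)\}$ is concave, and $\mathcal V(a)\le a-U(0,(1,1))$. Large constant terminal wealths show that it is unbounded above. So it is defined on an interval that is unbounded to the right, and it has a supergradient $\mu_0>0$ at each interior point $a$.

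The point $(a,-\mathcal V(a))$ then minimizes $\langle(\mu_0,1),\cdot\rangle$ on $\bar R(0)$. Theorem 3.3 gives all the assertions. □

### 4.2. A quadratic cost with terminal state constraints

Consider

$$dx_t=b(t,x_t,y_t)dt+u_tdW_t,\qquad dy_t=-g(t,x_t,y_t)dt+z_tdW_t,\qquad y_T=h(x_T),$$

with $x_T\in K$ and the cost

$$J=E\Big[\int_0^T\Big(\tfrac12\Big|\tbinom{u_t}{z_t}-\Sigma(t,x_t,y_t)\Big|^2+l_0(t,x_t,y_t)\Big)dt+\phi(x_T)\Big]+\tfrac12|y_0|^2 .$$

Let $K$ be compact and $h,\phi$ continuous. Let $b,g,\Sigma,l_0$ be $C^2$, with $b,g$ of linear growth and $\Sigma$ of rank $n+m$ everywhere.

The running cost is quadratic, so (A1) does not hold as it stands. However, Itô's formula for $|x|^2+|y|^2$ shows that $J+\frac12|a|^2$ is the cost with $\gamma=0$, terminal cost $\phi(\xi)+\frac12|\xi|^2+\frac12|h(\xi)|^2$, and running cost

$$l=-\big\langle\Sigma,\tbinom uz\big\rangle+\tfrac12|\Sigma|^2+l_0-\langle x,b\rangle+\langle y,g\rangle .$$

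By linear growth and (F1), all admissible states lie in a fixed ball. In the coefficients, replace $(x,y)$ by a smooth compactly supported function of $(x,y)$ that is the identity on this ball. This does not change the problem, and (A1)–(A4) now hold, with $\binom{H_q}{H_z}=-\Sigma$.

Theorem 3.4 gives a unique optimal control for every $a$ in the relative interior of $\bar{\mathcal A}$, and characterizes it. Related scalar problems without the constraint arise in hedging with market impact, where they have been studied by PDE methods [18,5].

### 4.3. The roles of (A3) and (A4)

**Example 4.1.** Let $n=d=1$, $m=0$, $dx=u\,dW$, $a=0$, $K=[-1,1]$ and $\phi=0$. Let $l$ be a smooth bounded function of $x$ that equals $-x^2$ on $K$. Only (A3) fails.

Using a large constant control until $|x|=1$ shows that the infimum is $-T$. It is not attained, because $x$ is continuous and starts at $0$. The control $u=0$ satisfies (19) and (20) with $h_1=0$, yet it has the largest possible cost.

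Adding $\varepsilon u$ to $l$, for any $\varepsilon\neq0$, restores (A3) and all conclusions of Theorem 3.4.

**Example 4.2.** Let $n=1$, $m=0$, $d=2$, $dx=q\,dW$, $a=0$, $K=\mathbb R$ and $\phi(\xi)=\xi^2/2$. Put $e_1=(1,0)$. Choose smooth functions $\chi_\pm$ with values in $[0,1]$ that equal $1$ near $\pm e_1$ and are supported within distance $1/2$ of these points. Choose a smooth $\psi\ge0$, bounded together with its derivatives, that is positive exactly on $(0,\infty)$. Set

$$l(x,q)=-\sqrt{2(1+q_1^2)}+\varepsilon q_2\big(1-\chi_+(q)-\chi_-(q)\big)+\varepsilon\big(\psi(x)\chi_-(q)+\psi(-x)\chi_+(q)\big).$$

We have $l_{q_2}=\varepsilon$ where $|q_1|\le1/2$. For small $\varepsilon>0$, $|l_{q_1}|$ is bounded away from zero elsewhere. So (A0)–(A3) hold.

The cost is $J=E\int_0^T(\frac12|q|^2+l)dt$. For small $\varepsilon$ the integrand is at least $-3/2$. Equality holds exactly when $q=e_1$ and $x\ge0$, or $q=-e_1$ and $x\le0$. Freezing the feedback $q=\operatorname{sgn}(x)e_1$, with $\operatorname{sgn}0=1$, on the intervals of a fine grid shows that $\inf J=-3T/2$.

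For an optimal control, $(x,W^2)$ would be a planar Brownian motion, by Lévy's theorem, and $W^1=\int\operatorname{sgn}(x)dx$. Then $(x,W)$ and $(-x,W)$ would have the same law. This is impossible, since $x$ is a nonzero function of $W$. This is Tanaka's classical obstruction, and it shows that existence can fail without (A4).
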